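\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Compressible kernels of Bernoulli random matrices:\\ the exact exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 60F10}

\begin{abstract}
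Let $B$ be an $(n-k)\times n$ matrix with i.i.d.\ Bernoulli$(p)$ entries, where $p\le 1/2$ is fixed, $k\to\infty$ and $k=o(n)$. Fix $\rho\in(0,1)$. We show that $\ker B$ contains $k$ orthonormal vectors, each within distance $\rho$ of a $\delta n$-sparse vector, with probability
\[
\exp\big((\Lambda_p(\rho^2)+o(1))kn\big)
\]
as $n\to\infty$ and then $\delta\to0$. Here $\Lambda_p$ is the least concave majorant of $\max\{\log(1-p),\frac12\log x\}$ on $[0,1]$. This determines the largest radius $\rho$ for which the bound $(1-p+\varepsilon)^{kn}$ of Song and Wang on this event can hold.
\end{abstract}

\maketitle

\section{Introduction}

Fix $p\in(0,1/2]$ and put $q=1-p$. An $n\times n$ matrix with independent Bernoulli$(p)$ entries has corank at least $k$ if its first $k$ columns vanish, which happens with probability $q^{kn}$. Much effort has gone into matching upper bounds. For $k=1$ and $p=1/2$, exponential decay is due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}. Tikhomirov \cite{T} found the correct base for $k=1$, and Jain, Sah and Sawhney \cite{JSS} did so for every fixed $k$. Bounds of the form $e^{-ckn}$ were proved by Rudelson \cite{R} for $k\le c\sqrt n$, by Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} for sign matrices and all $k$, and by Polavarapu \cite{P} for general entries. Recently, Song and Wang \cite{SW} obtained the sharp estimate $(q+o(1))^{kn}$ for $k=o(\sqrt{\log n})$.

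The main term in \cite{SW} comes from the following event. Let $B$ be an $(n-k)\times n$ Bernoulli$(p)$ matrix. As in Rudelson and Vershynin \cite{RV}, a unit vector is \emph{$(\delta,\rho)$-compressible} if it lies within distance $\rho$ of a vector with at most $\delta n$ non-zero coordinates. Set
\[
\cE(\delta,\rho)=\{\ker B\text{ contains $k$ orthonormal $(\delta,\rho)$-compressible vectors}\}.
\]
Proposition 4.1 of \cite{SW} gives, for every $\varepsilon>0$, a number $\tau>0$ such that
\begin{equation}\label{eq:SW}
\Prob(\cE(\delta,\rho))\le(q+\varepsilon)^{kn}
\end{equation}
for $(\delta,\rho)=(\tau^2,\tau^4)$ and large $n$. It is stated for $k\le\log n$, and the range $k=o(n)$ is announced in the introduction of that paper. The proof yields a radius $\rho$ that is exponentially small in $1/\varepsilon$. Earlier delocalization estimates for kernels, such as those in \cite{RV,R} and that of Nguyen and Vu \cite{NV} for the normal vector of a random hyperplane, have unspecified constants in the exponent.

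How far can \eqref{eq:SW} be improved? A simple example shows that $\rho$ must depend on $\varepsilon$. Suppose that only the first $k_0=\lceil(1-\rho^2)k\rceil$ columns of $B$ vanish, and take a $k$-dimensional subspace of $\ker B$ containing $e_1,\dots,e_{k_0}$. It has an orthonormal basis in which every vector has squared mass $k_0/k$ on the first $k_0$ coordinates. Hence
\begin{equation}\label{eq:example}
\Prob(\cE(\delta,\rho))\ge q^{\lceil(1-\rho^2)k\rceil n}\qquad\text{for }k\le\delta n.
\end{equation}

We prove that, for growing $k$ and vanishing $\delta$, this example has the optimal exponential rate exactly when $p\le p_*:=1-e^{-1/2}\approx0.393$. For the remaining $p$ we give a better construction and prove that it is optimal. For $x\in[0,1]$ define
\[
\Lambda_p(x)=
\begin{cases}
(1-x)\log q,& p\le p_*,\\[2pt]
\log q+\dfrac{x}{2eq^2},& p>p_*\text{ and }x\le eq^2,\\[6pt]
\frac12\log x,& p>p_*\text{ and }x\ge eq^2.
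\end{cases}
\]
This is the least concave majorant of $\max\{\log q,\frac12\log x\}$ on $[0,1]$. It is strictly increasing, continuously differentiable and $1$-Lipschitz.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1/2]$ and $\delta,\rho\in(0,1)$. If $k\to\infty$ and $k=o(n)$, then
\[
\Lambda_p(\rho^2)-o(1)\le\frac1{kn}\log\Prob(\cE(\delta,\rho))\le\Lambda_p(\rho^2)+6\delta\log(e/\delta)+o(1).
\]
The upper bound does not require $k\to\infty$.
\end{theorem}

For $p=1/2$, the base of the exponential as $\delta\to0$ is therefore
\[
\tfrac12e^{2\rho^2/e}\quad\text{if }\rho\le\sqrt e/2,\qquad\qquad \rho\quad\text{if }\rho\ge\sqrt e/2.
\]
The exact limit of \eqref{eq:SW} follows at once.

\begin{corollary}
Let $0<\varepsilon<p$, and define $\rho_*$ by $\Lambda_p(\rho_*^2)=\log(q+\varepsilon)$. Let $k\to\infty$ and $k=o(n)$. If $\rho<\rho_*$, then \eqref{eq:SW} holds for some $\delta>0$ and all large $n$. If $\rho>\rho_*$, then for every $\delta>0$ it fails for all large $n$.
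\end{corollary}

Thus the optimal radius has order $\sqrt\varepsilon$. For $p=1/2$ and small $\varepsilon$ it is given by $\rho_*^2=\frac e2\log(1+2\varepsilon)$.

The same rate describes the concentration function of the kernel on the Grassmannian. For a $k$-dimensional subspace $E\subset\R^n$, let $\cE_E(\rho)$ be the event that $\ker B$ contains orthonormal vectors $v_1,\dots,v_k$ with $\sum_j\operatorname{dist}(v_j,E)^2\le\rho^2k$.

\begin{theorem}\label{thm:grass}
Fix $p\in(0,1/2]$ and $\rho\in(0,1)$. If $k\to\infty$ and $k=o(n)$, then
\[
\sup_{\dim E=k}\Prob(\cE_E(\rho))=\exp\big((\Lambda_p(\rho^2)+o(1))kn\big).
\]
\end{theorem}

\begin{remark}
The kernel of a Gaussian matrix is uniformly distributed, and the corresponding rate is $\log\rho$ (compare \cite{BN}). The Bernoulli rate equals $\log\rho$ if $\rho\ge\sqrt e\,q$ and is strictly larger otherwise. In particular, for $p\le p_*$ it differs from the Gaussian rate at every $\rho<1$. Our results concern the kernel of $B$; they do not extend the range of $k$ in the corank theorem of \cite{SW}.
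\end{remark}

\subsection{Proof Strategy and Main Innovations}
The argument has three parts.

The first is a small ball inequality for Bernoulli sums with arbitrary covariance (Proposition \ref{prop:key}), in which $\Lambda_p$ appears. It interpolates between Odlyzko's bound $q^k$ for subspaces of codimension $k$ \cite{O} and the Gaussian value. Its proof borrows a dichotomy from Ball's work on sections of the cube \cite{Ball}: long coefficient vectors are removed by induction, and short ones are handled by the Fourier transform and the Brascamp--Lieb inequality. We exclude the intermediate lengths through the stationarity equations of an extremal counterexample.

The second part turns this inequality into the upper bound. An exact kernel forces a large volume of approximate kernel frames, and we bound the expected volume. Splitting such an integral into localized and delocalized parts is familiar from large deviations of the top eigenvalue \cite{GH,CDG}.

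The third part is the construction. We reveal the rows one by one and bias them so that the kernel stays close to a prescribed spread-out frame. The bias is a discrete form of the optimal drift in the Bou\'e--Dupuis formula \cite{BD}. Averaging over the frame shows that the Gaussian rate can be attained by the exact kernel of a $0/1$ matrix. Combining such kernel vectors with zero columns and rotating the basis produces the concave majorant.

\medskip
\textbf{Organization of this paper.}
Sections \ref{sec:not} and \ref{sec:pre} fix notation and list standard tools. Section \ref{sec:comp} proves the upper bound. Section \ref{sec:main} gives the construction and deduces both theorems. The small ball inequality is proved in the appendix.

\section{Notation}\label{sec:not}

We write $|x|$ for the Euclidean norm, and $\|W\|$ and $\|W\|_{\HS}$ for the operator and Hilbert--Schmidt norms. The $i$-th row of $W$ is $W_i$, and $W_H$ is the submatrix formed by the rows in $H\subset[n]$. The orthogonal projection onto a subspace $F$ is $P_F$, and $P_S=P_{\R^S}$ for $S\subset[n]$. The symbol $\preceq$ denotes the positive semidefinite order.

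Throughout, $b_i$ are independent Bernoulli$(p)$ variables, $\xi_i=(b_i-p)/\sqrt{pq}$, $\xi=(\xi_1,\dots,\xi_n)$ and $\widetilde B=B/\sqrt{pq}$. The letter $g$ denotes an independent standard Gaussian variable or vector. For a random vector $Y$, put
\[
\cZ(Y)=\sup_y\E e^{-|Y-y|^2/2}.
\]
Adding an independent vector to $Y$ does not increase $\cZ(Y)$.

Constants $C,c>0$ depend only on $p$ and may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on all fixed parameters. We always take $n$ large.

\section{Preliminaries}\label{sec:pre}

A subset of a ball of radius $r$ in an $m$-dimensional normed space has an $\epsilon$-net of at most $(1+2r/\epsilon)^m$ of its own points. We also use two standard facts about the relative entropy $\KL(\nu)$ of a law $\nu$ with respect to $\Prob$:
\begin{equation}\label{eq:gibbs}
\log\E e^{f}\ge\E_\nu f-\KL(\nu),\qquad
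\log\Prob(\mathcal A)\ge-\frac{\KL(\nu)+\log2}{\nu(\mathcal A)}.
\end{equation}

The next lemma is the Gaussian form of the geometric Brascamp--Lieb inequality \cite{Ball}.

\begin{lemma}\label{lem:BL}
If $u_i\in\R^k\setminus\{0\}$ satisfy $\sum_iu_iu_i^\top\preceq I$ and $f_i\ge0$ are measurable, then
\[
\E\prod_if_i(\langle g,u_i\rangle)\le\prod_i\Big(\E f_i(\langle g,u_i\rangle)^{1/|u_i|^2}\Big)^{|u_i|^2}.
\]
\end{lemma}

The following is a special case of the Hanson--Wright inequality \cite{RVHW}.

\begin{lemma}\label{lem:HW}
If $\dim F=d$ and $\gamma\in(0,1)$, then $\Prob(|P_F\xi|^2<(1-\gamma)d)\le2e^{-c\gamma^2d}$.
\end{lemma}

\begin{lemma}\label{lem:det}
Let $k=o(n)$ and $\epsilon>0$. For every sufficiently small $\gamma>0$ there is $a>0$ such that, with probability at least $1-e^{-an^2}$,
\[
\det(\gamma^2I+\widetilde B^\top\widetilde B/n)\le e^{(-1+\epsilon)n}.
\]
\end{lemma}

\begin{proof}
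This is the argument of Guionnet and Zeitouni \cite{GZ}. The logarithm of the determinant is $\sum_{j\le n}f(s_j/\sqrt n)$, where $f(t)=\log(\gamma^2+t^2)$ and $s_j^2$ are the eigenvalues of $\widetilde B^\top\widetilde B$. Since $f''$ is integrable, $f$ is a difference of two even convex Lipschitz functions. Each of the two corresponding sums is a convex $O(1)$-Lipschitz function of the entries. By Talagrand's inequality, it deviates from its median by $\epsilon n/8$ with probability exponentially small in $n^2$.

The mean of $\widetilde B$ has rank one, so the empirical law of the $s_j^2/n$ converges in probability to the Marchenko--Pastur law $\pi$ of ratio one. Its first moment is at most $1/(pq)$. Hence the normalized log-determinant converges in probability to $\int\log(\gamma^2+t)\,d\pi(t)$. This integral tends to $\int\log t\,d\pi(t)=-1$ as $\gamma\to0$.
\end{proof}

\section{Compressible vectors}\label{sec:comp}

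This section proves the upper bound for a fixed subspace. The bound for compressible vectors will follow by taking a net of sparse vectors.

\begin{proposition}\label{prop:upper}
Fix $\rho\in(0,1]$ and let $1\le k=o(n)$. Uniformly over $k$-dimensional subspaces $E$,
\[
\Prob(\cE_E(\rho))\le\exp\big((\Lambda_p(\rho^2)+o(1))kn\big).
\]
\end{proposition}

The main input is the following inequality, which is proved in the appendix.

\begin{proposition}\label{prop:key}
Let $Y=\sum_{i\le N}\xi_iv_i$ with $v_i\in\R^k$, and let $M$ be the covariance matrix of $Y$. Then
\[
\log\cZ(Y)\le k\,\Lambda_p\Big(\frac1k\tr(I+M)^{-1}\Big).
\]
\end{proposition}

By the central limit theorem, the inequality remains true if $Y$ has an additional independent Gaussian summand, with $M$ the total covariance. The next lemma creates such a summand.

\begin{lemma}\label{lem:lind}
If $|v|\le1/2$ and $Y,\xi_1,g$ are independent, then
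\[
\cZ(Y+\xi_1v)\le(1+C|v|^3)\,\cZ(Y+gv).
\]
\end{lemma}

\begin{proof}
Let $a=|v|>0$ and $\psi(t)=e^{-t^2/2}$. By Taylor's formula, both $\E\psi(t+a\xi_1)$ and
\[
\E\psi(t+ag)=(1+a^2)^{-1/2}e^{-t^2/(2+2a^2)}
\]
differ from $\psi(t)+a^2\psi''(t)/2$ by at most $Ca^3e^{-t^2/4}$. Since $e^{-t^2/4}=\sqrt2\,\E\psi(t+g)$,
\[
\E\psi(t+a\xi_1)\le\E\psi(t+ag)+Ca^3\,\E\psi(t+g).
\]
Applying this in the direction of $v$ gives $\cZ(Y+\xi_1v)\le\cZ(Y+gv)+Ca^3\cZ(Y+gv/a)$. Finally, $gv/a$ is distributed as $gv$ plus an independent vector.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix $\epsilon>0$ and a small $\gamma>0$, and put $\eta=\gamma^2$. Let $dW$ be $(n/2\pi)^{nk/2}$ times Lebesgue measure on $n\times k$ matrices. Let $\Omega$ be the set of $W$ whose singular values lie in $[1-3\gamma,1+3\gamma]$ and which satisfy $\|P_{E^\perp}W\|_{\HS}\le(\rho+3\gamma)\sqrt k$. Define
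\[
\mathcal I=\int_\Omega\exp\Big(-\frac{\|\widetilde BW\|_{\HS}^2}{2\eta^2}\Big)\,dW.
\]

\emph{Step 1: $\mathcal I$ is large on $\cE_E(\rho)$.}
Let the columns of $V$ be vectors witnessing the event. Then $\widetilde BV=0$, and $V+X\in\Omega$ whenever $\|X\|\le3\gamma$. The measure
\[
\exp\Big(-\frac{\|\widetilde BX\|_{\HS}^2}{2\eta^2}-\frac{n\|X\|_{\HS}^2}{2\gamma^2}\Big)\,dX
\]
has total mass $\eta^{nk}\det(\gamma^2I+\widetilde B^\top\widetilde B/n)^{-k/2}$. After normalization it is the law of $\gamma AG$, where $\|A\|\le1$ and $G$ has independent $N(0,1/n)$ entries. So at least half of the mass lies in $\{\|X\|\le3\gamma\}$. Outside the exceptional event of Lemma \ref{lem:det}, we obtain
\begin{equation}\label{eq:Ilow}
\mathcal I\ge\tfrac12\eta^{nk}e^{(1-\epsilon)nk/2}\qquad\text{on }\cE_E(\rho).
\end{equation}

\emph{Step 2: one row.}
By independence of the rows, $\E\mathcal I\le\int_\Omega\cZ(W^\top\xi/\eta)^{n-k}\,dW$. For $W\in\Omega$ let $H=\{i:|W_i|>\eta^4\}$ and $L=[n]\setminus H$. Then $|H|\le2k\eta^{-8}$. Put
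\[
E'=E+\R^H,\qquad U=P_{E'^\perp}W,\qquad\Sigma=\eta^2I+U^\top U.
\]
Since $E'^\perp\subset\R^L\cap E^\perp$, we have $U^\top U\preceq W_L^\top W_L$ and $\tr\Sigma\le(\rho^2+C\gamma)k$.

Use Lemma \ref{lem:lind} to replace the $\xi_i$ with $i\in L$ by Gaussians. This costs a factor $e^{C\eta k}$, because $\sum_{i\in L}|W_i/\eta|^3\le2\eta k$. After the replacement, $W^\top\xi$ has the law of $Y+U^\top g$. Here $Y$ is independent of $g$, is a Bernoulli sum plus an independent Gaussian vector, and has covariance $W^\top W-U^\top U$. Integrating over $g$ gives
\[
\cZ(W^\top\xi/\eta)\le e^{C\eta k}\eta^k(\det\Sigma)^{-1/2}\cZ(\Sigma^{-1/2}Y).
\]
The covariance $M$ of $\Sigma^{-1/2}Y$ satisfies $(I+M)^{-1}=\Sigma^{1/2}(\eta^2I+W^\top W)^{-1}\Sigma^{1/2}$. The trace of this matrix is at most $(1-3\gamma)^{-2}\tr\Sigma$. Proposition \ref{prop:key} therefore yields
\begin{equation}\label{eq:row}
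\cZ(W^\top\xi/\eta)\le\eta^k(\det\Sigma)^{-1/2}e^{(\Lambda_p(\rho^2)+C\gamma)k}.
\end{equation}

\emph{Step 3: integration.}
There are $e^{O(k\log n)}$ choices of $H$. The set $\{\eta^2I\preceq\Sigma\preceq5I\}$ has a $\gamma\eta^2$-net in operator norm of size $e^{O(k^2)}$. Both numbers are $e^{o(kn)}$. Fix $H$ and a net point $\Sigma_0$. On the corresponding part of $\Omega$ we have $(1-\gamma)\Sigma_0\preceq\Sigma\preceq(1+\gamma)\Sigma_0$, and so
\[
(\det\Sigma)^{-n/2}\le e^{(1/2+C\gamma)kn}\,(\det\Sigma_0)^{-n/2}\exp\Big(-\frac n2\tr(\Sigma_0^{-1}U^\top U)\Big).
\]
Let $d=\dim E'=O(k)$. The product of the last two factors has integral $(\det\Sigma_0)^{-d/2}=e^{O(k^2)}$ over $U$. The component $P_{E'}W$ lies in a ball of radius $2\sqrt k$ in dimension $dk$, whose measure is at most $(4en/d)^{dk/2}=e^{o(kn)}$.

Raising the right side of \eqref{eq:row} to the power $n$ instead of $n-k$ changes it by a factor $e^{O(k^2)}$. Hence
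\[
\E\mathcal I\le\eta^{nk}\exp\big((\tfrac12+\Lambda_p(\rho^2)+C\gamma)kn\big).
\]
By \eqref{eq:Ilow} and Markov's inequality,
\[
\Prob(\cE_E(\rho))\le2e^{(\Lambda_p(\rho^2)+\epsilon+C\gamma)kn}+e^{-an^2}.
\]
Since $k=o(n)$ and $\epsilon,\gamma$ are arbitrarily small, the proposition follows.
\end{proof}

\section{Proof of main theorem}\label{sec:main}

The remaining ingredient is a construction that attains the Gaussian rate.

\begin{proposition}\label{prop:lower}
Fix $x,\delta\in(0,1)$ and let $S=[\lfloor\delta n\rfloor]$. Let $k\to\infty$ and $k=o(n)$. With probability at least $x^{kn/2}e^{-o(kn)}$, the kernel of $B$ contains a $k$-dimensional subspace $F$ with $\tr(P_SP_F)\ge(1-x)k$.
\end{proposition}

We first explain how to bias a single row.

\begin{lemma}\label{lem:drift}
There is $b=b(p)>0$ with the following property. Let $\tau\in(0,1)$, let $T$ be a matrix with columns $v_1,\dots,v_n$, and let $[n]=H\sqcup L$. Put $M_H=\sum_{i\in H}v_iv_i^\top$ and $M_L=\sum_{i\in L}v_iv_i^\top$. Assume that $|v_i|\le\tau$ for $i\in L$, that $\|T\|\le\tau^{-10}$, and that $M_H\preceq M_L$. Set
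\[
D=\log\det(I+M_L)+\tr\big(M_H(I+M_L)^{-1}\big).
\]
\begin{enumerate}
\item[(i)] $\log\E e^{-|T\xi|^2/2}\ge-(1+C\tau)D/2$.
\item[(ii)] If $Th=0$, $\|h\|_\infty\le b$ and $s\ge0$, then
\[
\log\E e^{s\langle h,\xi\rangle-|T\xi|^2/2}\ge s\big(|h|^2-C\tau|h|\sqrt D\big)-C(D+|h|^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Order the indices so that $H$ comes first. Let $\Gamma_i=(I+\sum_{j\in L,\,j>i}v_jv_j^\top)^{-1}$. Define a strictly lower triangular matrix $N$ by $N_{ji}=-\langle v_j,\Gamma_iv_i\rangle$ if $j\in L$ and $j>i$, and $N_{ji}=0$ otherwise. The $i$-th column of $T(I+N)$ is $\Gamma_iv_i$, and $\sum_jN_{ji}^2=\langle v_i,(\Gamma_i-\Gamma_i^2)v_i\rangle$. Therefore
\begin{equation}\label{eq:energy}
\|T(I+N)\|_{\HS}^2+\|N\|_{\HS}^2=\sum_i\langle v_i,\Gamma_iv_i\rangle\le(1+\tau^2)D.
\end{equation}
The inequality holds because $\sum_{i\in L}\log(1+\langle v_i,\Gamma_iv_i\rangle)=\log\det(I+M_L)$.

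For $i\in L$, the Sherman--Morrison formula gives $\Gamma_iv_iv_i^\top\Gamma_i\preceq2(\Gamma_i-\Gamma_{i-1})$. The same matrices for $i\in H$ add up to $\Gamma_0M_H\Gamma_0\preceq I$. Thus $\sum_i\Gamma_iv_iv_i^\top\Gamma_i\preceq3I$, and every row of $N$ satisfies $|N_j|^2\le3\tau^2$.

Choose $b$ so that $[-2b,2b]$ lies strictly between the two values of $\xi_1$. In case (i), put $h=0$. We define a law $\nu$ for $\xi$ one coordinate at a time. Given the past, $\xi_j$ takes its usual two values and has mean $m_j$, where $m_j$ is the point of $[-2b,2b]$ nearest to $h_j+u_j$, and
\[
u_j=\sum_{i<j}N_{ji}\Delta_i,\qquad\Delta_i=\xi_i-m_i.
\]
Then $\xi=h+(I+N)\Delta-r$, where $|r_j|\le|u_j|\mathbf 1\{|u_j|>b\}$. The $\Delta_i$ are bounded martingale differences, so Azuma's inequality gives $\|u_j\|_{L^{24}(\nu)}\le C|N_j|$. Hence
\[
\E_\nu|r|^2\le C\sum_j|N_j|^{24}\le C\tau^{22}D,\qquad \E_\nu|Tr|^2\le C\tau^2D.
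\]
The conditional variance of $\xi_j$ is at most $1+C|m_j|$, and its conditional relative entropy is at most $m_j^2/2+C|m_j|^3$.

If $h=0$, then $|m_j|\le|u_j|$ and $\E_\nu\Delta_j^2\le1+C\tau$. Since the $\Delta_j$ are orthogonal,
\[
\E_\nu|T\xi|^2\le\|T(I+N)\|_{\HS}^2+C\tau D,\qquad\KL(\nu)\le\tfrac12\|N\|_{\HS}^2+C\tau D.
\]
Now (i) follows from \eqref{eq:gibbs} and \eqref{eq:energy}. For general $h$ we have $\E_\nu|T\xi|^2\le CD$, $\KL(\nu)\le C(D+|h|^2)$ and $\E_\nu\langle h,\xi\rangle=|h|^2-\E_\nu\langle h,r\rangle$. Together with \eqref{eq:gibbs}, these give (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We may assume $\delta\le1-x$. Fix a small $\gamma>0$. We will find $F$ with $\tr(P_SP_F)\ge(1-x-C\gamma^{1/4})k$ with probability at least $x^{kn/2}e^{-C\sqrt\gamma kn}$. This suffices: apply it with $x'<x$ in place of $x$, and let $\gamma\to0$ and then $x'\to x$. Put $\omega=n/k\to\infty$.

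\emph{Step 1: target frames.}
Let $\cW$ be the set of $n\times k$ matrices $W$ such that
\begin{itemize}
\item all singular values of $W$ lie in $[1-\gamma,1+\gamma]$;
\item $\|W_H\|\le\gamma$ whenever $|H|\le2n\omega^{-1/4}$;
\item $\|W_S\|_{\HS}^2\ge(1-x-\gamma)k$.
\end{itemize}
Let $G$ be an $n\times k$ matrix with independent $N(0,1/n)$ entries, independent of $B$. We claim that
\begin{equation}\label{eq:target}
\Prob(G\in\cW)\ge x^{kn/2}e^{-o(kn)}.
\end{equation}
Let $\nu$ be the Gaussian law obtained by changing the variances to $(1-x)/|S|$ in the rows of $S$ and to $x/(n-|S|)$ in the other rows. The new variances are $O(1/n)$ and sum to one in each column. Bernstein's inequality, with a union bound over a net of $S^{k-1}$ and over the $e^{o(n)}$ sets $H$, shows that $\nu(\cW)\to1$. Also,
\[
\KL(\nu)=-\frac k2\Big(|S|\log\frac{(1-x)n}{|S|}+(n-|S|)\log\frac{xn}{n-|S|}\Big)\le\frac{kn}2\log\frac1x.
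\]
So \eqref{eq:target} follows from \eqref{eq:gibbs}.

\emph{Step 2: a potential.}
For a subspace $F\subset\R^n$ define
\[
\ell_W(F)=\min_Q\big\{\|P_{F^\perp}WQ\|_{\HS}^2+\gamma(k-\rank Q)\big\},
\]
where $Q$ ranges over the orthogonal projections of $\R^k$. Equivalently, $\ell_W(F)=\sum_j\min(\lambda_j,\gamma)$, where $\lambda_j$ are the eigenvalues of $W^\top P_{F^\perp}W$. For $W\in\cW$ this shows that
\begin{equation}\label{eq:dist}
\|P_{F^\perp}W\|_{\HS}^2\le2\ell_W(F)/\gamma.
\end{equation}
It also shows that the minimum is attained at a spectral projection $Q$ with $\|P_{F^\perp}WQ\|\le\sqrt\gamma$. For this $Q$, put $V=P_FWQ$. If $P_F\xi\ne0$, then using the same $Q$ for $F\cap\xi^\perp$ gives
\begin{equation}\label{eq:incr}
\ell_W(F\cap\xi^\perp)-\ell_W(F)\le\frac{|V^\top\xi|^2}{|P_F\xi|^2}.
\end{equation}

Let $H=\{i:|V_i|^2>\omega^{-3/4}\}$ and $L=[n]\setminus H$. Then $|H|\le2n\omega^{-1/4}$. Since $\|V-WQ\|\le\sqrt\gamma$, every $a\in\R^k$ satisfies $|V_Ha|\le2\sqrt\gamma|Qa|$ and $|V_La|\ge|Qa|/2$. Hence, for $\omega^{-1/3}\le\eta\le\gamma$, Lemma \ref{lem:drift} applies to $T=V^\top/\eta$ with $\tau=\omega^{-1/24}$. Moreover, $M_H\preceq16\gamma M_L$, so
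\begin{equation}\label{eq:D}
D\le2k\log(1/\eta)+C\gamma k.
\end{equation}
As $\tau\log\omega\to0$, part (i) of the lemma gives, uniformly in $F$, $W\in\cW$ and $\eta$,
\begin{equation}\label{eq:onestep}
\E e^{-|V^\top\xi|^2/(2\eta^2)}\ge(e^{-C\gamma}\eta)^k.
\end{equation}

\emph{Step 3: almost all rows.}
Write the rows of $B$ as $p\mathbf 1+\sqrt{pq}\,\xi^{(t)}$. Set $F_0=\mathbf 1^\perp$ and $F_t=F_{t-1}\cap(\xi^{(t)})^\perp$. Then $F_t$ is orthogonal to the first $t$ rows of $B$. Let $d_0=\lceil\sqrt{kn}\rceil$ and $F_*=F_{n-1-d_0}$.

Fix $W\in\cW$. If $\dim F=d\ge d_0$, apply \eqref{eq:onestep} with $\eta^2=\gamma^2(1-\gamma)d/n$. Since $d\ge k\sqrt\omega$, the probability in Lemma \ref{lem:HW} is negligible compared with the right side of \eqref{eq:onestep}. By \eqref{eq:incr},
\[
\E\Big[\exp\Big(-\frac n{2\gamma^2}\big(\ell_W(F\cap\xi^\perp)-\ell_W(F)\big)\Big);\,P_F\xi\ne0\Big]\ge\big(e^{-C\gamma}\gamma\sqrt{d/n}\big)^k.
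\]
We multiply these conditional bounds. Using $n!\ge(n/e)^n$, $\ell_W(F_0)\le\gamma$ and $k\to\infty$, we get
\[
\E\big[e^{-n\ell_W(F_*)/(2\gamma^2)};\,\dim F_*=d_0\big]\ge(\gamma e^{-1/2-C\gamma})^{kn}.
\]
The outcomes with $\ell_W(F_*)>\gamma^{3/2}k$ contribute at most $e^{-kn/(2\sqrt\gamma)}$, which is negligible for small $\gamma$. Thus the function
\[
\Psi(W,F)=e^{-n\ell_W(F)/(2\gamma^2)}\,\mathbf 1\{W\in\cW,\ \dim F=d_0,\ \ell_W(F)\le\gamma^{3/2}k\}
\]
satisfies
\begin{equation}\label{eq:Psilow}
\E\Psi(G,F_*)\ge\Prob(G\in\cW)\,(\gamma e^{-1/2-C\gamma})^{kn}.
\end{equation}

Next we bound $\E\Psi(G,F)$ for a fixed $F$ of dimension $d_0$. Take a $\gamma^3$-net, in operator norm, of the projections of each rank. It has $e^{O(k^2)}$ elements. Restricting $Q$ to the net increases the minimum defining $\ell_W(F)$ by at most $2\gamma^3k$ when $W\in\cW$. For a fixed $Q$ of rank $l$,
\[
\E\exp\Big(-\frac n{2\gamma^2}\big(\|P_{F^\perp}GQ\|_{\HS}^2+\gamma(k-l)\big)\Big)
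\le\gamma^{(n-d_0)l}e^{-n(k-l)/(2\gamma)}\le\gamma^{(n-d_0)k}.
\]
By \eqref{eq:dist}, $\Psi(G,F)>0$ also forces $\|P_FG\|_{\HS}^2\ge(1-C\sqrt\gamma)k$. This event is independent of $P_{F^\perp}G$. Its probability is at most $e^{-(1/2-C\sqrt\gamma)kn}$, because $n\|P_FG\|_{\HS}^2$ is chi-square with $d_0k=o(kn)$ degrees of freedom. Altogether,
\[
\E\Psi(G,F)\le(\gamma e^{-1/2+C\sqrt\gamma})^{kn}.
\]
Compare this with \eqref{eq:Psilow} and \eqref{eq:target}. By Fubini's theorem, with probability at least $x^{kn/2}e^{-C\sqrt\gamma kn}$ we have $\dim F_*=d_0$ and $\ell_W(F_*)\le\gamma^{3/2}k$ for some $W\in\cW$. Condition on such an outcome of the first $n-1-d_0$ rows, and fix such a $W$.

\emph{Step 4: the last rows.}
Let $k'=\lceil\gamma k\rceil$ and $\eta=\omega^{-1/3}$. Suppose that the current subspace $F$ has dimension at least $k+k'$, and define $V$ as in Step 2. The subspace $F\cap\ker V^\top$ has dimension at least $k'$. A vertex of its intersection with $[-b,b]^n$ therefore has at least $k'$ coordinates equal to $\pm b$. Scaling it down, we obtain $h\in F\cap\ker V^\top$ with $\|h\|_\infty\le b$ and $|h|^2=b^2k'$.

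Let $s=K\log\omega$, where $K=K(p,\gamma)$ is large, and put
\[
Y=s\langle h,\xi\rangle-\frac{|V^\top\xi|^2}{2\eta^2},\qquad\mathcal A=\{Y\ge s|h|^2/2\}.
\]
Lemma \ref{lem:drift}(ii) and \eqref{eq:D} give $\E e^Y\ge e^{3s|h|^2/4}$, so $\E[e^Y;\mathcal A]\ge1$. By the Cauchy--Schwarz inequality and Hoeffding's lemma,
\[
\Prob(\mathcal A)\ge\big(\E e^{2s\langle h,\xi\rangle}\big)^{-1}\ge e^{-O(k\log^2\omega)}.
\]
On $\mathcal A$ we have $\langle h,\xi\rangle\ge|h|^2/2$ and $|V^\top\xi|^2\le2\eta^2s\langle h,\xi\rangle$. Also $|P_F\xi|^2\ge\langle h,\xi\rangle^2/|h|^2\ge\langle h,\xi\rangle/2>0$. So the dimension drops by one, and by \eqref{eq:incr} the potential grows by at most $4\eta^2s$.

Impose $\mathcal A$ on successive rows until the dimension is $k+k'-1$. This takes at most $d_0\le2k\sqrt\omega=2n/\sqrt\omega$ steps. It therefore has probability $e^{-o(kn)}$ and increases the potential by $O(k\omega^{-1/6}\log\omega)=o(k)$. Exactly $k'$ rows of $B$ remain. We require them to vanish, which has probability $q^{k'n}\ge e^{-C\gamma kn}$.

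The final subspace $F'$ lies in $\ker B$ and has dimension at least $k$. By \eqref{eq:dist}, it satisfies $\|P_{F'^\perp}W\|_{\HS}^2\le4\sqrt\gamma k$. Choose a $k$-dimensional $F\subset F'$ containing the columns of $P_{F'}W$. Since $P_{F'}WW^\top P_{F'}\preceq(1+\gamma)^2P_F$,
\[
\tr(P_SP_F)\ge(1+\gamma)^{-2}\|P_SP_{F'}W\|_{\HS}^2\ge(1-x-C\gamma^{1/4})k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:grass}]
The $\delta n$-sparse vectors in the unit ball have a $\delta$-net of size at most $(3e/\delta^2)^{\delta n}$. Every $(\delta,\rho)$-compressible vector is within $\rho+\delta$ of this net, and any $k$ net points lie in a $k$-dimensional subspace. Hence
\begin{equation}\label{eq:union}
\Prob(\cE(\delta,\rho))\le(3e/\delta^2)^{\delta kn}\sup_E\Prob\big(\cE_E(\min\{\rho+\delta,1\})\big).
\end{equation}
Apply Proposition \ref{prop:upper}. Since $\Lambda_p$ is $1$-Lipschitz and $\delta\log(3e/\delta^2)+3\delta\le6\delta\log(e/\delta)$, this gives the upper bound in Theorem \ref{thm:main}.

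For the lower bound, it is enough to find a $k$-dimensional $F\subset\ker B$ and a set $S$ with $|S|\le\delta n$ and $\tr(P_SP_F)\ge(1-\rho^2)k$. Indeed, every symmetric matrix is orthogonally similar to one with constant diagonal. So $F$ then has an orthonormal basis with $|P_Sv_j|^2\ge1-\rho^2$ for all $j$, and these vectors are $(\delta,\rho)$-compressible.

Let $x_*=\min\{1,eq^2\}$. If $\rho^2\ge x_*$, apply Proposition \ref{prop:lower} with $x=\rho^2$. Otherwise put $k_1=\lfloor\rho^2k/x_*\rfloor$ and $k_0=k-k_1$. Require the first $k_0$ columns of $B$ to vanish, which has probability at least $q^{k_0n}$.

The other columns form an independent $(n'-k_1)\times n'$ matrix, where $n'=n-k_0$. With probability at least $x_*^{k_1n/2}e^{-o(kn)}$, its kernel contains a $k_1$-dimensional subspace $F_1$ with $\tr(P_{S_1}P_{F_1})\ge(1-x_*)k_1$, where $|S_1|\le\delta n/2$. This is Proposition \ref{prop:lower} if $x_*<1$, and it is trivial if $x_*=1$. Take $F=\R^{[k_0]}\oplus F_1$ and $S=[k_0]\cup S_1$. Then $\tr(P_SP_F)\ge k-x_*k_1\ge(1-\rho^2)k$. The resulting exponential rate is
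\[
\Big(1-\frac{\rho^2}{x_*}\Big)\log q+\frac{\rho^2}{2x_*}\log x_*=\Lambda_p(\rho^2).
\]
This proves Theorem \ref{thm:main}.

The upper bound in Theorem \ref{thm:grass} is Proposition \ref{prop:upper}. For its lower bound, apply \eqref{eq:union} and Theorem \ref{thm:main} with $\rho-\delta$ in place of $\rho$, and let $\delta\to0$.
\end{proof}

\appendix
\section{The small ball inequality}

Here we prove Proposition \ref{prop:key}. We use the biased signs $\chi_i=1-2b_i$, which have mean $\theta=q-p\ge0$ and variance $\lambda=1-\theta^2=4pq$. A \emph{system} consists of vectors $v_1,\dots,v_N,y\in\R^k$. To it we attach
\[
r=\sum_i\chi_iv_i-y,\qquad Z=\E e^{-|r|^2/2},\qquad M=\lambda\sum_iv_iv_i^\top,\qquad R=(I+M)^{-1}.
\]
We must show that $\log Z\le k\Lambda_p(\tr R/k)$.

The first lemma will deal with long vectors $v_i$. For $\sigma>0$ and $t\in\R$, put
\[
h(t)=\E e^{-(t+\sigma\chi_1)^2/2},\qquad
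m(t)=\frac{\E\big[(t+\sigma\chi_1)^2e^{-(t+\sigma\chi_1)^2/2}\big]}{h(t)}.
\]

\begin{lemma}\label{lem:long}
If $\sigma^2\ge0.7$, then $\log(h(t)/q)\le m(t)/2$ for all $t$.
\end{lemma}

\begin{proof}
Let $A=(t+\sigma)^2/2$, $A'=(t-\sigma)^2/2$ and $\omega=(p/q)e^{A-A'}$. Then
\[
\log\frac{h(t)}q-\frac{m(t)}2=\log(1+\omega)-\frac{\omega}{1+\omega}(A'-A)-2A.
\]
The derivative in $\omega$ has the sign of $1+\omega-(A'-A)$. So the maximum over $0\le\omega\le e^{A-A'}$ is attained at an endpoint. At $\omega=0$ the value is $-2A\le0$. At the other endpoint, with $u=\sigma|t|$, it is
\begin{equation}\label{eq:endpoint}
\log(2\cosh u)+u\tanh u-u^2/\sigma^2-\sigma^2.
\end{equation}
If $u\ge0.7$, then $2u\ge1+e^{-2u}$. The first two terms of \eqref{eq:endpoint} therefore sum to
\[
2u+\log(1+e^{-2u})-\frac{2u}{1+e^{2u}}\le2u\le u^2/\sigma^2+\sigma^2.
\]
If $u\le0.7$, then \eqref{eq:endpoint} is largest at $\sigma^2=0.7$. Using $\log\cosh u\le u^2/2$ and $\tanh u\le u-u^3/4$, we bound it by
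\[
\log2-0.7+u^2/14-u^4/4\le\log2-0.7+1/196<0.\qedhere
\]
\end{proof}

The second lemma deals with systems of short vectors.

\begin{lemma}\label{lem:short}
Suppose that $\lambda\ge0.95$ and $\langle Rv_i,v_i\rangle\le3/16$ for all $i$. If $x_1,\dots,x_k$ are the eigenvalues of $R$, then $Z\le\prod_j\max\{\sqrt{x_j},1/2\}$.
\end{lemma}

\begin{proof}
Let $\phi(u)=-\lambda^{-1}\log(1-\lambda\sin^2u)$, so that $|\E e^{\mathrm iu\chi_1}|=e^{-\lambda\phi(u)/2}$. We claim that
\begin{equation}\label{eq:quartic}
\phi(u)\ge u^2+u^4/12\qquad\text{for }|u|\le\pi/2.
\end{equation}
As $\phi$ increases with $\lambda$, it suffices to treat $\lambda=0.95$. Then $\phi'(u)=2/(\cot u+\frac1{20}\tan u)$. Let $u_0=\arctan\sqrt{20}>1.35$. On $(0,u_0]$ we have $\tan u\le10u/3$ and $\cot u\le1/u-u/3$. Hence $\phi'(u)\ge2u+u^3/3$, which gives \eqref{eq:quartic} on this interval. On $[u_0,\pi/2]$ the function $\phi$ is concave, so only the endpoint $\pi/2$ remains. There the left side of \eqref{eq:quartic} exceeds $3$ and the right side is less than $3$.

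Discard any $v_i$ equal to zero. Using functional calculus, let $A=\min\{1,3/M\}^{1/2}$, with $A=I$ on $\ker M$, and let $M_1=AMA=\min\{M,3\}$. Put $w_i=(I+M_1)^{-1/2}Av_i$. Since $\|A\|\le1$,
\begin{align*}
Z\le\E e^{-|Ar|^2/2}=\E e^{\mathrm i\langle g,Ar\rangle}
&\le\E\prod_ie^{-\lambda\phi(\langle g,Av_i\rangle)/2}\\
&=\det(I+M_1)^{-1/2}\,\E\prod_if(\langle g,w_i\rangle),
\end{align*}
where $f(u)=e^{\lambda(u^2-\phi(u))/2}$. The determinant factor is the asserted bound, so we must show that the last expectation is at most one.

We have $\frac{4\lambda}3\sum_iw_iw_i^\top=\frac43M_1(I+M_1)^{-1}\preceq I$. Also $|w_i|^2\le3/16$, because $A^2(I+M_1)^{-1}\preceq R$. By Lemma \ref{lem:BL}, it suffices to show that
\[
\E f(\sqrt z\,g)^{3/(4\lambda z)}=\frac1{\sqrt{2\pi z}}\int_\R e^{-a(u^2/3+\phi(u))}\,du\le1
\]
for $0<z\le3/16$, where $a=3/(8z)\ge2$. Write $u=j\pi+t$ with $j\in\mathbb Z$ and $|t|\le\pi/2$. Then $u^2/3+t^2=\frac43(t+j\pi/4)^2+j^2\pi^2/4$. By \eqref{eq:quartic}, the displayed expectation is at most
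\[
\E e^{-\kappa g^4}+2\sum_{j\ge1}e^{-a\pi^2j^2/4},\qquad\kappa=\frac3{256a}.
\]
For $a\ge2$, the first term is at most $1-3\kappa+\frac{105}2\kappa^2\le1-0.031/a$. The second is at most $2.01e^{-a\pi^2/4}\le0.029/a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
The concave function $\Lambda_p$ is the minimum of its tangent lines. Fix one of them, $x\mapsto\alpha+\beta x/2$. It lies above $\max\{\log q,\frac12\log x\}$ on $[0,1]$. Its slope satisfies
\[
\beta=2\log(1/q)\le1\quad\text{if }p\le p_*,\qquad\quad
1\le\beta\le\frac1{eq^2}\le\frac4e\quad\text{if }p>p_*.
\]
We prove by induction on $k$ that every system satisfies
\[
J:=\log Z-\tfrac\beta2\tr R\le k\alpha.
\]
The case $k=0$ is trivial. Suppose that the claim holds in dimension $k-1$ and fails in dimension $k$ for some $N$, which we now fix.

\em{Step 1: an extremal counterexample.}\normalfont\
Consider any system and an index $i$ with $v_i\ne0$. Write $v_i=\sigma u$ with $|u|=1$ and $\sigma>0$, and set
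\[
s=\sigma^2,\qquad R_1=\langle Ru,u\rangle\le1,\qquad R_2=\langle R^2u,u\rangle\ge R_1^2,\qquad\langle r,u\rangle=t+\sigma\chi_i.
\]
Both $t$ and $r'=P_{u^\perp}r$ depend only on the other signs. Thus $Z=\E[h(t)e^{-|r'|^2/2}]$. Let $Z'=\E e^{-|r'|^2/2}$. By the Schur complement formula, the system projected to $u^\perp$ has resolvent $R-Ruu^\top R/R_1$. The induction hypothesis gives
\begin{equation}\label{eq:delete}
J\le(k-1)\alpha+\log(Z/Z')-\frac{\beta R_2}{2R_1}.
\end{equation}
As $\sigma\to\infty$, we have $Z/Z'\le\sup_th(t)\to q\le e^\alpha$. So the $v_i$ stay bounded along a maximizing sequence for $J$, and then so does $y$. Fix a maximizer. It satisfies $J>k\alpha$. Some $v_i$ is non-zero, since otherwise $J\le-k\beta/2\le k\alpha$.

Let $\mu$ be the law of the signs reweighted by $e^{-|r|^2/2}/Z$. Differentiating $J$ in $y$ and in $v_i$ gives
\[
\E_\mu r=0,\qquad\E_\mu[\chi_ir]=\beta\lambda R^2v_i.
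\]
Consequently $\E_\mu[rr^\top]=\beta R^2M=\beta(R-R^2)$.

Fix any $i$ with $v_i\ne0$, and use the notation above. Under $\mu$, the conditional mean of $\chi_i$ given the other signs is $\tau=\tanh\zeta$, where $\zeta=\zeta_0-\sigma t$ and $\tanh\zeta_0=\theta$. Put
\[
a=t+\sigma\tau,\qquad w=\E_\mu(1-\tau^2),\qquad m=\E_\mu m(t)=\E_\mu\langle r,u\rangle^2.
\]
The stationarity equations give $\E_\mu a=0$ and
\begin{gather}
m=sw+\E_\mu a^2=\beta(R_1-R_2)\le\beta R_1(1-R_1)\le\beta/4\le1/e,\label{eq:m}\\
\beta\lambda R_2=1+\sigma^{-1}\E_\mu[t\tau]=w+\sigma^{-1}\E_\mu[a\tau].\label{eq:col}
\end{gather}

\emph{Step 2: constraints on $s$.}
We have $Z'/Z=\E_\mu[1/h(t)]$. By Jensen's inequality, \eqref{eq:delete} and $\alpha\ge\log q$,
\[
\E_\mu\log\frac{h(t)}q\ge\log\frac Z{qZ'}>\frac{\beta R_2}{2R_1}\ge\frac{\beta R_1}2\ge\frac m2.
\]
Lemma \ref{lem:long} now shows that $s<0.7$.

Let $z=\zeta-s\tau=\zeta_0-\sigma a$. It lies between $0$ and $\zeta$, so Taylor's formula for $\log\cosh$ at $\zeta$ gives
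\[
-2\log\cosh z\le\log(1-\tau^2)+2s\tau^2-s^2\tau^2(1-\tau^2).
\]
The right side is a concave function of $1-\tau^2\in(0,1]$, because $2s^2<1$. The variable $z$ has mean $\zeta_0$ and variance $s(m-sw)$. Since $(\log\cosh)''\le1$, the left side has mean at least $\log\lambda-s(m-sw)$. Thus
\begin{equation}\label{eq:w}
\log w+2s(1-w)-s^2w(1-w)\ge\log\lambda-s(m-sw).
\end{equation}
In terms of $\omega=sw\in(0,m]$, this reads
\[
\log\omega-2\omega-2s\omega+\omega^2+sm\ge\log(\lambda s)-2s.
\]
The left side increases with $\omega$ on $(0,1/e]$, since $e+2/e>3.4$. Replacing $\omega$ by $m$ gives
\begin{equation}\label{eq:ms}
\log m-2m-m(s-m)\ge\log(\lambda s)-2s.
\end{equation}
We deduce that
\begin{equation}\label{eq:ms2}
\lambda se^{-2s}\le me^{-2m}.
\end{equation}
For $s\ge m$ this follows from \eqref{eq:ms}. For $s<m$ it holds because $xe^{-2x}$ increases on $[0,1/2]$.

\emph{Step 3: the case $p\le p_*$.}
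The ratio $\log(1/q)/p$ increases with $p$ and is less than $1.271$ at $p_*$. Hence $\beta\le1.05\lambda$. Moreover, \eqref{eq:ms2} and $m\le\beta/4$ give
\[
se^{-2s}\le\frac{\log(1/q)}{8p}<0.159.
\]
The log-concave function $se^{-2s}$ exceeds $0.159$ at $s=0.28$ and at $s=0.7$. Therefore $s<0.28$. From \eqref{eq:w} and $m\le1/4$ we get
\begin{equation}\label{eq:w2}
\log(w/\lambda)+2s(1-w)+s/4\ge0.
\end{equation}
In particular, $w\ge\lambda e^{-9s/4}>0.53\lambda>\beta/2$.

As a function of $z$, the variable $\tau$ is $(1-s)^{-1}$-Lipschitz. Since $\E_\mu a=0$, this implies $\E_\mu[a\tau]\ge-\sigma\E_\mu a^2/(1-s)$. By \eqref{eq:m} and \eqref{eq:col},
\[
w\le m+\beta\lambda(1-s)R_2\le\beta(R_1-\kappa R_1^2),\qquad\kappa=1-\lambda(1-s).
\]
If $\kappa\ge1/2$, the right side is at most $\beta/2$, a contradiction. If $\kappa<1/2$, it is largest at $R_1=1$, so $w\le w_1:=\beta\lambda(1-s)$.

The left side of \eqref{eq:w2} increases with $w$ on $(0,1]$, so we may substitute $w_1$ for $w$. From $\lambda\ge0.95\beta$ we have $1-w_1\le0.05+s+2(1-s)(1-\beta)$. Using $\log x\le x-1$, we obtain
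\[
0\le\log\beta+\log(1-s)+2s(1-w_1)+\frac s4\le-(1-\beta)(1-2s)^2+s(2s-0.65)<0.
\]
This is again a contradiction.

\emph{Step 4: the case $p>p_*$.}
Now $\theta<0.214$ and $\lambda>0.95$. We will verify the hypothesis of Lemma \ref{lem:short}. The left side of \eqref{eq:ms} increases with $m$ on $(0,1/e]$. Hence
\[
\log(0.95s)-(2-1/e)s\le-1-2/e+e^{-2}<-1.6.
\]
The left side here is concave in $s$ and exceeds $-1.57$ at $s=0.5$ and at $s=0.7$. Thus $s<1/2$.

Put $\kappa=(1+\theta)^2=4q^2$ and $s_1=\kappa m$. Then $\kappa\beta\le4/e$, and so $s_1\le1/e$. We have $2(s_1-m)=2s_1(1-1/\kappa)\le\frac34\log\kappa$. Also $\lambda^2(1+\theta)\ge1$ for $\theta\le1/3$. Therefore
\[
me^{-2m}\le\kappa^{-1/4}s_1e^{-2s_1}\le\lambda s_1e^{-2s_1}.
\]
Comparing with \eqref{eq:ms2}, and using $s,s_1\le1/2$, we find
\begin{equation}\label{eq:s}
s\le s_1\le\tfrac4eR_1(1-R_1)\le1/e.
\end{equation}

Let $X=\sigma^{-1}\E_\mu[t\tau]$. We have $|\tau-\theta|\le\sigma|t|$ and $\E_\mu t=-\sigma\E_\mu\tau\ge-\sigma$. Hence $X\ge-\theta-\E_\mu t^2$. Since $m=\E_\mu t^2+s+2sX$, it follows that $m+(1-2s)X\ge s-\theta$. By \eqref{eq:col}, $1+X\le\beta R_2$. Together with \eqref{eq:m}, this gives
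\[
1-s-\theta\le m+(1-2s)\beta R_2\le\beta R_1(1-2sR_1).
\]
For $s\le1/e$ and $0\le\theta\le0.214$,
\[
\kappa(1-s-\theta)-(1-s)\ge\theta(0.26-1.37\theta-\theta^2)\ge-0.02.
\]
Combining the last two displays with \eqref{eq:s}, we get
\[
0.98\le\tfrac4eR_1(1-2sR_1)+s\le\tfrac4eR_1\big(2(1-sR_1)-R_1\big)\le\tfrac4e(1-sR_1)^2.
\]
Since $\frac4e(13/16)^2<0.972$, we conclude that $\langle Rv_i,v_i\rangle=sR_1<3/16$.

This holds for every $i$ with $v_i\ne0$, so Lemma \ref{lem:short} applies. As $q\ge1/2$,
\[
\log Z\le\sum_j\max\{\tfrac12\log x_j,\log q\}\le k\alpha+\tfrac\beta2\tr R.
\]
This contradicts $J>k\alpha$ and completes the induction.
\end{proof}

\end{document}
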